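# How Much Memory Can a Forgetful Opponent Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents' abilities augmented concurrent game structures (ACGS) give every agent a strategy type, which binds the agent even when it opposes a coalition. A property verified against opponents declared memoryless may therefore fail if they have some memory after all. We ask how large a memory bound must be examined before the truth of an ATL/ATL$^*$ formula stops changing. For ACGS whose perfect-recall agents have perfect information, the answer depends on what the memoryless agents observe. If they all see the whole state, one memory state is enough for ATL. If they are all blind, a tower of exponentials is enough and no elementary bound is. In that case, deciding whether a formula holds for every memory bound is TOWER-complete, already for a reachability goal and two agents with two actions each. With two partially observing opponents the problem is undecidable.

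## 1 Introduction

*Concurrent game structures* (CGS) and the logics ATL/ATL$^*$ [Alur et al., 2002] are a standard framework for reasoning about multiagent systems. The formula $\langle\!\langle A\rangle\!\rangle\phi$ says that the coalition $A$ can enforce $\phi$. Its meaning depends on what agents observe and remember [Schobbens, 2004], and most semantics impose such limits on the members of $A$ only.

Zhang, Song and Chen [2018] moved these limits into the model. In their *ACGS*, an agent keeps its strategy type whether it is inside or outside the coalition. Their motivating scenario has autonomous cars with bounded memory, which are modelled as memoryless agents. For a coalition member this simplification is safe. For an opponent it need not be, because the coalition may win by exploiting repetitions that a slightly larger controller would avoid.

This raises a question that the usual semantics cannot express. Call the agents declared memoryless *forgetful*, and give them $k$ memory states when they act as opponents. Does a formula hold for every $k$? From which $k$ on does its truth stop changing? We call the first problem *robust model-checking*, and an answer to the second a *cutoff*. Giving the opponents perfect recall does not answer either question, since a coalition can learn the behaviour of a bounded opponent (Proposition 1).

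We study ACGS in which every perfect-recall agent has perfect information, the class for which Zhang et al. give algorithms. As in their model, agents observe states but not each other's actions. Our results are as follows, where $S$ is the set of states.

| Forgetful agents | Cutoff for ATL | Robust model-checking |
|---|---|---|
| All perfectly informed (Theorem 2) | $1$ | Ordinary model-checking for ATL; 2EXPTIME-complete for simple ATL$^*$ formulae |
| All blind (Theorem 3) | Tower of height $O(\lvert S\rvert)$; no elementary bound | TOWER-complete for ATL and ATL$^*$ |
| Two, partially observing (Theorem 1) | No computable bound | Undecidable |

The main result is the second row. A blind finite-state agent merely plays an ultimately periodic sequence of actions. Yet there are games in which a single perfectly informed agent can beat all such sequences up to a non-elementary size, and no further. The matching upper bound comes from describing what the coalition can learn by a finite partial order, and shortening the opponents' period while letting this order grow.

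## 2 Concurrent Game Structures with Abilities

For a sequence $\rho=s_0s_1\ldots$, write $\rho_j$ for $s_j$ and $\rho_{[0..j]}$ for $s_0\ldots s_j$. A *CGS* is a tuple
$$\mathcal G=(S,Ag,(Ac_i)_{i\in Ag},(\sim_i)_{i\in Ag},(P_i)_{i\in Ag},\Delta,\lambda).$$
Here $S$, $Ag$ and $Ac_i$ are finite sets of states, agents and actions. The equivalence $\sim_i$ relates the states that agent $i$ cannot distinguish. The nonempty set $P_i(s)\subseteq Ac_i$ of legal actions depends only on the $\sim_i$-class of $s$. The function $\Delta$ maps a state and a joint action to a state, and $\lambda$ labels states with atomic propositions.

**Strategies.** An $\mathtt{IR}$-strategy of agent $i$ maps each history in $S^+$ to an action legal at its last state. An $\mathtt{Ir}$-strategy depends only on the last state, and an $\mathtt{ir}$-strategy only on its $\sim_i$-class.

In this paper an *ACGS* is a pair $\mathcal M=(\mathcal G,\pi)$ with $\pi:Ag\to\{\mathtt{IR},\mathtt{Ir},\mathtt{ir}\}$, where $\sim_i$ is the identity unless $\pi(i)=\mathtt{ir}$. We omit the fourth type, imperfect information with perfect recall, which makes even ordinary model-checking undecidable [Dima and Tiplea, 2011]. An agent is *forgetful* if its type is $\mathtt{Ir}$ or $\mathtt{ir}$. It is *blind* if ${\sim_i}=S\times S$.

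**Logics.** The state formulae $\varphi$ and path formulae $\phi$ of ATL$^*$ are given by
$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A\rangle\!\rangle\phi,\qquad \phi::=\varphi\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf X\phi\mid\phi\,\mathbf U\,\phi,$$
with $\mathbf F$, $\mathbf G$ and release $\mathbf R$ derived as usual. In ATL, each $\langle\!\langle A\rangle\!\rangle$ is followed by $\mathbf X\varphi$, $\varphi\,\mathbf U\,\varphi'$ or $\varphi\,\mathbf R\,\varphi'$. The formula $\langle\!\langle A\rangle\!\rangle\phi$ is *simple* if $\phi$ is an LTL formula.

**Parity games.** Player 0 wins an infinite play if the least rank seen infinitely often is even, and a player who cannot move loses. We use three known facts.

- Finite turn-based parity games are determined, and each player has one positional strategy that wins from its whole winning region [Emerson and Jutla, 1991].
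- A game with $N$ vertices and $d$ ranks can be solved in time $N^{O(d)}$ [Jurdziński, 2000].
- An LTL formula $\phi$ translates into a deterministic parity automaton (DPA) with $2^{2^{O(|\phi|)}}$ states and $2^{O(|\phi|)}$ ranks [Piterman, 2006].

## 3 Opponents with Bounded Memory

A *$k$-state strategy* of agent $i$ is given by a machine with at most $k$ memory states. At each step, the current memory and the $\sim_i$-class of the current state determine a legal action and the next memory.

A *lasso of size $m$* is a word $uv^\omega$ with $v$ nonempty and $|uv|\le m$. The $k$-state strategies of a blind agent are exactly the lassos of size $k$ over its legal actions.

**Semantics.** For $k\ge1$, the relation $\models_k$ treats Boolean and temporal operators as usual. Its clause for coalitions is:

> $\mathcal M,s\models_k\langle\!\langle A\rangle\!\rangle\phi$ iff the members of $A$ have strategies of their declared types such that the resulting path from $s$ satisfies $\phi$ under $\models_k$, for all $k$-state strategies of the forgetful agents outside $A$ and all $\mathtt{IR}$-strategies of the other agents outside $A$.

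Thus $\models_1$ is the semantics of Zhang et al. Let $[\![\varphi]\!]_k=\{s\mid\mathcal M,s\models_k\varphi\}$. The *robust model-checking problem* asks, given $\mathcal M$, $s$ and $\varphi$, whether $s\in[\![\varphi]\!]_k$ for all $k$. A number $N$ is a *cutoff* for $\mathcal M$ and $\varphi$ if $[\![\varphi]\!]_k=[\![\varphi]\!]_N$ for all $k\ge N$.

For a simple formula, $[\![\varphi]\!]_k$ shrinks as $k$ grows, so a cutoff exists. Above their cutoffs, state subformulae can be replaced by fresh atomic propositions. By induction, every formula has a cutoff. Moreover, a cutoff bound for simple formulae that is a monotone function of $|S|$ and the formula length holds for all formulae.

The limit of the relations $\models_k$ is not perfect recall.

**Proposition 1.** *There is a two-agent ACGS in which $\langle\!\langle\{1\}\rangle\!\rangle\mathbf F\,goal$ holds at a state for every $k$, but fails there if the forgetful agent 2 is given type $\mathtt{IR}$.*

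*Proof.* Agent 1 has type $\mathtt{IR}$. At state $s$ both agents choose a bit. Equal bits lead to a goal state, and different bits lead back to $s$. Given $k$, agent 1 lists the $k$-state strategies $\theta_1,\ldots,\theta_N$ of agent 2 and plays $\theta_j(s^j)$ on the history $s^j$. This reaches the goal within $N$ steps. An $\mathtt{IR}$ opponent defeats any strategy by playing its complement. ∎

In this example agent 1 needs memory even for $k=1$. Hence Proposition 2 of [Zhang et al., 2018], which replaces $\mathtt{IR}$ by $\mathtt{Ir}$ inside the coalition, does not hold as stated. We do not use it.

## 4 Robust Model-Checking

A single agent that can restart the game can test its opponents' strategies one at a time. Combining this with a theorem of Vester [2013] gives the following result, proved in Appendix A.

**Theorem 1.** *Robust model-checking is undecidable for the formula $\langle\!\langle\{3\}\rangle\!\rangle\mathbf F\neg ok$ on three-agent ACGS with $\pi(1)=\pi(2)=\mathtt{ir}$ and $\pi(3)=\mathtt{IR}$. No computable function gives a cutoff for all these instances.*

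We therefore restrict what forgetful agents observe. We first put simple formulae into a common form.

### 4.1 From Simple Formulae to Arenas

An *arena* has a finite set $V$ of vertices and a rank function $\Xi:V\to\mathbb N$. Each vertex $v$ has nonempty finite sets $Mv(v)$ of coalition moves and $Op(v)$ of opponent actions. For each $a\in Mv(v)$ there are sets $E(v,a,t)\subseteq Op(v)$, indexed by $t\in V$, whose union is $Op(v)$. The set $E(v,a,t)$ contains the opponent actions under which $a$ may lead to $t$.

A coalition strategy $\xi$ maps histories to moves, and an opponent strategy $\tau$ maps histories to opponent actions. A finite or infinite sequence $\rho$ is *compatible* with $\xi$ and $\tau$ if, at each of its steps,
$$\tau(\rho_{[0..j]})\in E(\rho_j,\xi(\rho_{[0..j]}),\rho_{j+1}).$$
An infinite sequence is *won* if the least rank seen infinitely often is even, and *lost* otherwise. The coalition *beats* a set $F$ of opponent strategies from $v$ if, for some $\xi$, all infinite sequences from $v$ compatible with $\xi$ and a member of $F$ are won.

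Fix a simple formula $\langle\!\langle A\rangle\!\rangle\phi$. Let $B$ be the set of forgetful agents outside $A$, and let $F_k$ be the finite set of their joint $k$-state strategies. For each choice $f$ of strategies for the forgetful members of $A$, we build an arena.

Start with $V=S$. Let $Mv(s)$ consist of the legal joint actions of $A$ that agree with $f$, and $Op(s)$ of the legal joint actions of $B$. Put $b$ in $E(s,a,t)$ if $\Delta(s,(a,b,c))=t$ for some legal joint action $c$ of the remaining agents. The goal is encoded as follows.

- For $p\,\mathbf U\,q$, make the states satisfying $q\vee\neg p$ absorbing. For $p\,\mathbf R\,q$, make those satisfying $p\vee\neg q$ absorbing. In both cases, give rank 0 to the $q$-states and rank 1 to the others.
- For a general $\phi$, take a DPA with state set $D$, initial state $z_0$ and transition function $\delta$. Use the vertices $S\times D$ with the ranks of the DPA. A step from $s$ to $t$ becomes a step from $(s,z)$ to $(t,\delta(z,\lambda(s)))$.

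The *start vertex* for $s$ is $s$ in the first case and $(s,z_0)$ in the second. The $\mathtt{IR}$ opponents can realise any sequence of legal actions $c$ along a given path. Hence
$$\mathcal M,s\models_k\langle\!\langle A\rangle\!\rangle\phi\iff\text{for some } f\text{, the coalition beats } F_k \text{ from the start vertex.}\tag{1}$$
The remaining simple ATL formula, $\langle\!\langle A\rangle\!\rangle\mathbf Xq$, does not depend on $k$ and needs no further treatment.

For a finite set $F$ of finite-state opponent strategies, the usual *knowledge game* has vertices $(\mu,v,H)$ of rank $\Xi(v)$. Here $\mu$ records the current memory of every machine in $F$, and $\emptyset\ne H\subseteq F$. Player 0 picks $a\in Mv(v)$. Player 1 then picks $t$ such that
$$H'=\{\tau\in H\mid\text{the current action of }\tau\text{ lies in }E(v,a,t)\}$$
is nonempty. The game continues at $(\mu',t,H')$, with $\mu'$ the updated memory. Here and below, intermediate vertices inherit the rank of $v$.

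**Lemma 1.** *The coalition beats $F$ from $v$ iff Player 0 wins the knowledge game from $(\mu_0,v,F)$, where $\mu_0$ is the initial memory. Consequently, $[\![\varphi]\!]_k$ is computable in time elementary in $k+|\mathcal M|+|\varphi|$ for every ATL$^*$ formula $\varphi$.*

*Proof.* The arena history and the moves determine $\mu$ and $H$, so coalition strategies correspond to strategies of Player 0. The set $H$ consists of the members of $F$ compatible with the history. Along a play these finite nonempty sets decrease, so some $\tau$ belongs to all of them. Thus plays correspond exactly to sequences compatible with a member of $F$. The second claim follows by applying (1) to subformulae from the inside out. ∎

### 4.2 Perfectly Informed Opponents

Fix an arena. An opponent strategy is *positional* if it depends only on the current vertex. Let $Y$ be the set of vertices from which the coalition beats the set of all positional strategies.

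For $Z\subseteq V$, define a parity game $\mathcal T(Z)$. A round at $v\in Z$ has three steps.

1. Player 1 picks a nonempty set $K\subseteq Op(v)$.
2. Player 0 picks a move $a$ that is *safe*, meaning that every $t$ with $E(v,a,t)\cap K\neq\emptyset$ lies in $Z$.
3. Player 1 picks the next vertex $t$, subject to $K\subseteq E(v,a,t)$.

The set $K$ stands for the actions the coalition considers possible. Step 3 allows only those successors from which the coalition learns nothing.

**Lemma 2.** *(a) If Player 0 wins $\mathcal T(Z)$ from every vertex of $Z$, then from every vertex of $Z$ the coalition beats every finite set of opponent strategies. (b) Player 0 wins $\mathcal T(Y)$ from every vertex of $Y$.*

*Proof.* (a) Let $a(v,K)$ be a positional winning strategy, and let $F$ be finite. After a history $\rho$ ending in $v$, let $H$ be the set of members of $F$ compatible with $\rho$ and the moves made so far. The coalition plays $a(v,K)$ for $K=\{\tau(\rho)\mid\tau\in H\}$.

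The actual opponent always belongs to $H$, so safety keeps the play in $Z$. The set $H$ is eventually constant. From then on every step satisfies $K\subseteq E(v,a,t)$. The rest of the sequence is thus a play of $\mathcal T(Z)$ that follows a winning strategy, and it is won.

(b) Suppose that Player 1 wins from $v_0\in Y$ by a positional strategy, which picks $K_v$ at each $v\in Y$. Let $\xi$ beat all positional strategies from $v_0$. Build $v_0v_1\ldots$ by playing $\xi$ against Player 1's strategy for as long as the moves of $\xi$ are safe. Player 1 can always reply, since its strategy is winning.

If this continues forever, the sequence is lost. It is also compatible with $\xi$ and any positional $\tau$ with $\tau(v)\in K_v$ on $Y$, a contradiction.

So some move $a=\xi(v_0\ldots v_j)$ is unsafe. Choose $t\notin Y$ and $b\in K_{v_j}\cap E(v_j,a,t)$. Define $\tau_0$ on $Y$ so that $\tau_0(v)\in K_v$ everywhere and $\tau_0(v_j)=b$. Then $v_0\ldots v_jt$ is compatible with $\xi$ and $\tau_0$.

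Consider the following strategy from $t$. On a history $\eta$ that has not met $Y$, play $\xi(v_0\ldots v_j\eta)$. On first meeting $Y$, switch to a strategy that beats all positional opponents from there. Let $\eta$ be an infinite sequence compatible with this strategy and a positional $\tau$.

- If $\eta$ meets $Y$, then a suffix of $\eta$ is won, and hence so is $\eta$.
- Otherwise $v_0\ldots v_j\eta$ is compatible with $\xi$ and the positional strategy that equals $\tau_0$ on $Y$ and $\tau$ elsewhere. Again $\eta$ is won.

Thus $t\in Y$, a contradiction. ∎

**Theorem 2.** *On ACGS whose forgetful agents all have type $\mathtt{Ir}$, every ATL formula has cutoff 1, and every ATL$^*$ formula $\varphi$ has cutoff $2^{2^{O(|\varphi|)}}$. Robust model-checking of simple ATL$^*$ formulae on these ACGS is 2EXPTIME-complete.*

*Proof.* By Lemma 2, beating all positional strategies implies beating every $F_k$. On the arenas for $\mathbf U$ and $\mathbf R$, the positional strategies are those of $F_1$. On $S\times D$, each positional strategy is realised from the start vertex by a member of $F_{|D|}$, in which every opponent runs the DPA. The cutoffs follow from (1).

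By Lemma 2, $Y$ is the greatest fixpoint of the monotone map sending $Z$ to the set of vertices of $Z$ from which Player 0 wins $\mathcal T(Z)$. It is computed by solving at most $|V|+1$ parity games. A simple formula holds for all $k$ iff the start vertex lies in $Y$ for some $f$, and this is checked in doubly exponential time. The lower bound holds already without forgetful agents [Alur et al., 2002]. ∎

## 5 Blind Opponents

The proof of Lemma 2 changes an opponent's strategy on some vertices and keeps it on others. A blind opponent does not allow this, so a different argument is needed.

Suppose that all agents in $B$ are blind. Then $Op(v)$ is a fixed set $Op$. Every member of $F_k$ is a lasso over $Op$, and every lasso of size $m$ over $Op$ belongs to $F_m$. For Sections 5.1–5.3, fix such an arena with $n$ vertices and start vertex $v_0$.

### 5.1 Refutations

A *refutation of length $m$* has *phases* $0,\ldots,m-1$ and a loop phase $\ell<m$. The successor of phase $j$ is $j^+=j+1$, except that $(m-1)^+=\ell$. It also has a finite partial order $(Q,\le)$ of *points*. For each phase $j$ and point $x$, it specifies:

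- a label $L_j(x)\subseteq V$;
- a nonempty set $C_j(x)\subseteq Op$, with $C_j(y)\subseteq C_j(x)$ whenever $y\le x$;
- for each $v\in L_j(x)$ and $a\in Mv(v)$, a *reply* $(y,t)$ such that
$$y\le x,\qquad t\in L_{j^+}(y),\qquad C_j(y)\subseteq E(v,a,t).$$

Each reply gives an edge $(j,x,v)\to(j^+,y,t)$, which is *stationary* if $y=x$. We require two conditions.

- **(R1)** $v_0\in L_0(x)$ for some $x$.
- **(R2)** On every infinite path of stationary edges, the sequence of arena vertices is lost.

Intuitively, a point is a set of lassos that the coalition has not excluded, and $C_j(x)$ contains the letters they play in phase $j$. Moving down the order corresponds to learning.

**Lemma 3.** *If the coalition fails to beat some finite set of lassos from $v_0$, then a refutation exists. If a refutation of length $m$ exists, then the coalition fails to beat the set of lassos of size $m$ from $v_0$.*

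*Proof.* Let $F$ be a finite set that is not beaten. Choose $\ell<m$ so that all its members have period $m-\ell$ from position $\ell$ on. The phase can then serve as the component $\mu$ of the knowledge game, which Player 1 wins from $(0,v_0,F)$ by Lemma 1.

Let $Q$ consist of the nonempty subsets of $F$, ordered by inclusion. Put $C_j(H)=\{w_j\mid w\in H\}$. Let $L_j(H)$ contain those $v$ for which Player 1 wins from $(j,v,H)$. A positional winning strategy of Player 1 supplies the replies and ensures (R2).

Conversely, take a refutation and any coalition strategy $\xi$. Start at a triple $(0,x_0,v_0)$ given by (R1), and follow the replies to the moves of $\xi$. The points $x_0\ge x_1\ge\cdots$ eventually equal some point $x$, so the resulting sequence is lost by (R2).

Choose $b_j\in C_j(x)$ for each phase $j$. If step $r$ has phase $j$, then $b_j\in C_j(x)\subseteq C_j(x_{r+1})$. Hence the sequence is compatible with $\xi$ and the lasso $b_0\ldots b_{\ell-1}(b_\ell\ldots b_{m-1})^\omega$. ∎

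The size of $Q$ plays no role in the second claim. We may therefore enlarge $Q$ freely in order to reduce $m$.

### 5.2 Amalgamating Coloured Orders

Let $Q$ be a finite partial order with a colouring $\gamma$, in which one colour is called *blank*. Define the *type* of a non-blank point recursively by
$$tp(x)=\big(\gamma(x),\ \{tp(y)\mid y<x,\ y\text{ non-blank}\}\big).$$
The *profile* of $(Q,\gamma)$ is the set of types of its non-blank points. A profile ignores blank points, but the next lemma preserves them.

**Lemma 4.** *Let $(Q_1,\gamma_1)$ and $(Q_2,\gamma_2)$ have the same profile. There are a finite partial order $W$ and partial maps $g_e:W\to Q_e$, for $e=1,2$, such that:*

1. *$g_e$ is onto, and if $g_e(\zeta)=x$ and $y<x$, then $g_e(\zeta')=y$ for some $\zeta'<\zeta$;*
2. *$\gamma_1(g_1(\zeta))=\gamma_2(g_2(\zeta))$ for all $\zeta$, where an undefined value counts as blank;*
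3. *$g_e$ extends to a total monotone map $\hat g_e:W\to Q_e\cup\{\top\}$, where $\top$ is a new greatest element.*

*Proof.* We use three kinds of *items*. A full item is a pair $(x_1,x_2)\in Q_1\times Q_2$ of non-blank points of equal type. A left item is $(x_1,-)$ with $x_1$ blank. A right item is $(-,x_2)$ with $x_2$ blank.

Let $W$ consist of the nonempty sequences of items in which the defined first coordinates strictly decrease, the defined second coordinates strictly decrease, and no left item is adjacent to a right item. This set is finite. Put $\zeta'\le\zeta$ if $\zeta$ is a prefix of $\zeta'$.

Let $g_e(\zeta)$ be the $e$-th coordinate of the last item of $\zeta$, if defined. Let $\hat g_e(\zeta)$ be the last defined $e$-th coordinate in $\zeta$, or $\top$ if there is none. Properties 2 and 3 are immediate. Since the profiles agree, sequences of length one show that $g_e$ is onto.

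By symmetry, it remains to consider $g_1(\zeta)=x$ and $y<x$.

- If $y$ is blank, append $(y,-)$.
- If $y$ is non-blank and $\zeta$ has no full item, then all its items are left items. Append $(y,y_2)$ for any $y_2$ of the same type as $y$.
- Otherwise let $(x_1,x_2)$ be the last full item of $\zeta$. All later items are left items. Since $y<x_1$ and $tp(x_1)=tp(x_2)$, some non-blank $y_2<x_2$ has the same type as $y$. Append $(y,y_2)$.

In each case the extended sequence lies in $W$ and is the required $\zeta'$. ∎

### 5.3 Shortening Refutations

Define
$$N_0=0,\qquad N_{h+1}=2^{\,n^3+2n+N_h},\qquad \kappa(n)=2^{N_{2n}+1}.$$
The number $\kappa(n)$ is bounded by a tower of twos of height $O(n)$.

**Lemma 5.** *If a refutation exists, then one of length at most $\kappa(n)$ exists.*

*Proof.* We turn a refutation of length $m>\kappa(n)$ into a shorter one.

*Step 1: keep only minimal points.* For each phase $j$ and vertex $v$, keep $v$ in $L_j(x)$ only if $x$ is minimal among the points whose phase-$j$ label contains $v$. Replace each remaining reply $(y,t)$ in phase $j$ by $(y',t)$, where $y'\le y$ is minimal with $t\in L_{j^+}(y')$. This is a valid reply because $C_j(y')\subseteq C_j(y)$.

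Condition (R1) is preserved. A reply that has changed is not stationary, so (R2) is preserved too. Now each vertex occurs in the phase-$j$ label of at most one point of any chain. Hence every chain has at most $n$ points with $L_j(x)\ne\emptyset$.

*Step 2: find two similar phases.* For $j\ge\ell$, let $Seg_j(x)$ be the set of triples $(v,v',r)$ such that $v\in L_\ell(x)$ and some path of $j-\ell$ stationary edges leads from $(\ell,x,v)$ to $(j,x,v')$ with least rank $r$, endpoints included. For $j<\ell$, put $Seg_j(x)=\emptyset$. Colour $Q$ by
$$\gamma_j(x)=\big(L_j(x),\,L_\ell(x),\,Seg_j(x)\big),$$
with blank colour $(\emptyset,\emptyset,\emptyset)$.

At most $n$ ranks occur, so there are at most $2^{n^3+2n}$ colours. A non-blank point has $L_j(x)\ne\emptyset$ or $L_\ell(x)\ne\emptyset$, so every chain has at most $2n$ non-blank points. By induction on $h$, there are at most $N_h$ possible types of nesting depth at most $h$. Thus there are at most $2^{N_{2n}}$ possible profiles.

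Since $m>\kappa(n)$, there are phases $i<j$, either both below $\ell$ or both at least $\ell$, such that $(Q,\gamma_i)$ and $(Q,\gamma_j)$ have the same profile. Apply Lemma 4 to these two coloured orders. Reading all sets at undefined values as empty, we obtain
$$L_i\circ g_1=L_j\circ g_2,\qquad L_\ell\circ g_1=L_\ell\circ g_2,\qquad Seg_i\circ g_1=Seg_j\circ g_2.\tag{2}$$

*Step 3: cut out the phases $i,\ldots,j-1$.* The new refutation has the order $W$ and the phases $0,\ldots,i-1,j,\ldots,m-1$, in this order. Its loop phase is $\ell$ if $i\ne\ell$, and $j$ if $i=\ell$.

For a retained phase $r$, let $e=1$ if $r<i$ and $e=2$ otherwise. Put
$$L'_r=L_r\circ g_e,\qquad C'_r=C_r\circ\hat g_e,\qquad\text{where }C_r(\top)=Op.$$
The sets $C'_r(\zeta)$ are nonempty and monotone in $\zeta$.

Suppose that $v\in L'_r(\zeta)$, and let $x=g_e(\zeta)$. If the old reply to a move $a$ is $(x,t)$, the new reply is $(\zeta,t)$. If it is $(y,t)$ with $y<x$, the new reply is $(\zeta',t)$ for some $\zeta'<\zeta$ with $g_e(\zeta')=y$. In either case the condition on $C'_r$ is inherited, and $t$ belongs to the value of $L_{r^+}\circ g_e$ at the new point.

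We must check that $L_{r^+}\circ g_e$ is the labelling of the next new phase. Only two junctions need attention. After phase $i-1$, this is the first equation of (2). After phase $m-1$, we need the new loop phase to carry $L_\ell\circ g_2$. This holds by definition if $j<\ell$, by the second equation if $\ell<i$, and by the first two equations if $\ell=i$.

The first new phase carries $L_0\circ g_1$, by (2) also when $i=0$. Since $g_1$ is onto, (R1) holds.

*Step 4: check (R2).* Every new stationary edge comes from an old stationary edge. Consider an infinite stationary path at a point $\zeta$. If $j<\ell$, a suffix of it comes from an old stationary path at $g_2(\zeta)$, so it is lost.

Now let $\ell\le i$. The path visits the loop phase, so by (2) both $x_1=g_1(\zeta)$ and $x_2=g_2(\zeta)$ are defined. Each turn of the new loop consists of two parts. The first comes from a stationary path at $x_1$ from phase $\ell$ to phase $i$, possibly of length zero. The second comes from a stationary path at $x_2$ from phase $j$ back to phase $\ell$.

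Since $Seg_i(x_1)=Seg_j(x_2)$, the first part can be replaced by a stationary path at $x_2$ from phase $\ell$ to phase $j$ with the same end vertices and the same least rank. Doing so in every turn gives an infinite stationary path of the old refutation, which is lost. The least rank of each turn is unchanged, so the new path is lost as well. ∎

### 5.4 A Matching Lower Bound

TOWER is the class of problems solvable in time bounded by a tower of twos of elementary height, with completeness taken under elementary reductions [Schmitz, 2016]. It is closed under complement. Satisfiability of first-order logic with order over finite binary words is TOWER-hard, and in particular not elementary [Stockmeyer, 1974; Schmitz, 2016].

Let $\psi=\mathsf Q_1x_1\ldots\mathsf Q_dx_d\,\chi$ be a prenex sentence over nonempty binary words, with atoms $x_r<x_{r'}$ and $One(x_r)$. We build an ACGS $\mathcal M_\psi$. Agent 1 has type $\mathtt{IR}$ and actions *wait* and *go*. Agent 2 is blind, has type $\mathtt{ir}$, and has actions 0 and 1.

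Agent 2 is meant to repeat a model of $\psi$ together with a valuation. Agent 1 sees the valuation only one variable at a time. This lets it choose the universal variables, although agent 2 cannot react to anything: whatever value agent 1 asks for, some lasso has been playing that value unseen all along.

**Encoding.** Time is divided into *rounds* of $d+2$ steps, numbered from 0. The bits of agent 2 in one round form a *cell*, consisting of a separator bit and *tracks* $0,\ldots,d$. A cell with separator bit 1 is a *separator*, written $\#$. A *block* is the sequence of cells strictly between two consecutive separators.

For a word $u$ and a valuation $\nu$, let $enc(u,\nu)$ be a separator with all tracks 0, followed by $|u|$ non-separator cells. These cells carry $u$ on track 0. On each track $r\ge1$ they carry a single 1, at position $\nu(x_r)$.

**Stages.** The first action of agent 1 in a round is its *command*, and its other actions are ignored. There are two absorbing states, *win* and *lose*. The rest of the structure consists of the following stages.

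- **Start.** On *wait*, stay and record nothing about the cell. On *go*, enter Read$_0$ if the cell is a separator, and *win* otherwise.
- **Read$_r$**, for $0\le r\le d$. On *wait*, record the separator bit and track $r$ of the cell in the state. Enter *win* upon seeing a complete block within this stage that is empty (if $r=0$) or does not have exactly one 1 on track $r$ (if $r\ge1$). On *go*, enter Test if $r=d$. Otherwise enter Ask$_{r+1}$ if $\mathsf Q_{r+1}=\forall$, and Read$_{r+1}$ if $\mathsf Q_{r+1}=\exists$.
- **Ask$_r$.** On *wait*, stay and record nothing about the cell. On *go*, enter *lose* if the cell is a separator. Otherwise enter Read$_r$ if track $r$ is 1, and *win* if it is 0.
- **Test.** Evaluate $\chi$ from left to right with short-circuiting, using one gadget per occurrence of an atom. A gadget waits for *go*, and enters *lose* if the cell of that round is not a separator. Otherwise it evaluates its atom on the following block, giving an arbitrary answer if the block is malformed. Enter *win* if $\chi$ evaluates to false, and *lose* if it evaluates to true.

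A state stores only the current stage or gadget, a step counter modulo $d+2$, and the constantly many bits required above. So $\mathcal M_\psi$ is constructible in polynomial time. Let $s_0$ be the first state of Start.

The construction hides the later tracks. For $r\ge 1$, the sequence of states does not depend on tracks $r,\ldots,d$ until the end of Read$_{r-1}$, nor while agent 1 waits in Ask$_r$.

**Lemma 6.** *Let $\varphi=\langle\!\langle\{1\}\rangle\!\rangle\mathbf F\,win$. (a) If $\psi$ has a model $u$, then $\mathcal M_\psi,s_0\not\models_k\varphi$ for $k=(d+2)(|u|+1)$. (b) If $\psi$ has no model of length less than $k$, then $\mathcal M_\psi,s_0\models_k\varphi$.*

*Proof.* (a) Fix a strategy of agent 1. If it never leaves Start, it fails. Otherwise it says *go* in a round $t_0$ that does not depend on agent 2. Let agent 2 play $enc(u,\nu)^\omega$, shifted cyclically so that round $t_0$ carries a separator. For every $\nu$ this is a lasso of size $k$, and the shift does not depend on $\nu$.

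Choose $\nu(x_1),\ldots,\nu(x_d)$ in order, keeping the remaining part of $\psi$ true in $u$. If $\mathsf Q_r=\exists$, choose a witness. If $\mathsf Q_r=\forall$, the values already chosen determine whether and when agent 1 says *go* in Ask$_r$. If it does so at the $p$-th cell of a block, put $\nu(x_r)=p$. Otherwise choose any position.

Against this lasso, Start sees a separator and no Read stage sees a malformed block. No Ask stage leads to *win*, by the choice of $\nu$. Test cannot lead to *win* because $\chi$ is true under $\nu$. So the strategy fails.

(b) The memory of agent 2 at the start of a round determines all later cells. So the cell sequence of a $k$-state strategy is periodic from round $k$ on, with a period at most $k$. It therefore also has period $k!$ from that round on.

Agent 1 says *go* in round $k$. We describe how it continues as long as *win* has not been reached. Round $k$ carries a separator, and the block $\beta$ following it has length less than $k$. Moreover, a copy of $\#\beta\#$ begins in every round $k+h\cdot k!$ with $h\geq 0$.

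In each stage Read$_r$, agent 1 waits until it has seen one of these copies in full, and then says *go*. It thereby learns track $r$ of $\beta$. Track 0 is a nonempty word $u$ with $|u|<k$, so $\psi$ is false in $u$. Each track $r\ge1$ has exactly one 1, whose position we call $\nu(x_r)$.

Agent 1 keeps the remaining part of $\psi$ false. For an existential variable this is automatic. For a universal variable $x_r$, it picks a falsifying position $p$ and says *go* in Ask$_r$ in a round $k+h\cdot k!+p$. That cell is not a separator, so either *win* is reached or $\nu(x_r)=p$.

In Test, agent 1 says *go* only in rounds $k+h\cdot k!$. All atoms are then evaluated on $\beta$. Hence $\chi$ evaluates to false and *win* is reached. ∎

### 5.5 The Overall Result

**Theorem 3.** *On ACGS whose forgetful agents are all blind:*

1. *every ATL formula has cutoff $\kappa(|S|)$, and every ATL$^*$ formula $\varphi$ has cutoff $\kappa\big(|S|\cdot2^{2^{O(|\varphi|)}}\big)$;*
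2. *robust model-checking is TOWER-complete for both ATL and ATL$^*$;*
3. *no elementary function of the input size is always a cutoff.*

*The lower bounds hold for the fixed formula $\langle\!\langle\{1\}\rangle\!\rangle\mathbf F\,win$ and two agents with two actions each.*

*Proof.* Suppose that a simple formula fails at $s$ for some $k$. By (1), for every $f$ the coalition fails to beat the finite set of lassos $F_k$. By Lemmas 3 and 5, it also fails to beat the lassos of size $\kappa(|V|)$, which all belong to $F_{\kappa(|V|)}$. So the formula fails for the bound $\kappa(|V|)$. This gives claim 1 for simple formulae, and Section 3 extends it to all formulae.

Applying Lemma 1 to every $k$ up to the cutoff places the problem in TOWER. By Lemma 6, $\mathcal M_\psi,s_0\models_k\langle\!\langle\{1\}\rangle\!\rangle\mathbf F\,win$ holds for all $k$ iff $\psi$ is unsatisfiable. This proves hardness. Finally, an elementary cutoff together with Lemma 1 would decide satisfiability of $\psi$ in elementary time, which is impossible. ∎

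## 6 Related Work

Strategy types for ATL go back to [Schobbens, 2004]. Vester [2013] studied bounded and finite memory for the coalition, with unrestricted opponents. ACGS, and a construction that tracks the memoryless opponent strategies consistent with a play, are due to Zhang et al. [2018].

The closest work concerns synthesis against bounded environments. Kupferman et al. [2011] considered environments given by $k$-state transducers. In their turn-based setting with full observation, finite-memory determinacy makes winning for every $k$ equivalent to ordinary realizability. Raju et al. [2020; 2021] studied partially informed opponents of limited memory and improved the lower bound for bounded environments. Dimitrova et al. [2019] considered input lassos of bounded size, and Asta and Avni [2026] an opponent drawn from an explicit list. These works solve the game for a given bound or list. Theorem 3 concerns all bounds at once, in games where the coalition sees only part of what its opponent plays. Eliminating candidate strategies, as in Lemma 1 and Appendix A, is standard in this literature, and learning a finite automaton during play goes back at least to [Gilboa and Samet, 1989].

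Population control [Bertrand et al., 2019] also quantifies over all values of a parameter, namely the number of copies of an automaton, and is EXPTIME-complete. The safe moves of Section 4.2 resemble those used for concurrent reachability games [de Alfaro et al., 2007].

Section 5.2 adapts ideas from modal logic. Counting types while ignoring blank points is the idea behind Diego's theorem [Diego, 1966] and subframe constructions [Fine, 1985]. Cutting between similar time points while enlarging the domain is familiar from quasimodel arguments [Gabbay et al., 2003].

## 7 Conclusion and Future Work

We asked how far a verdict on an ACGS depends on the assumption that its forgetful opponents have no memory at all. For ATL and perfectly informed opponents, it does not depend on it. For blind opponents, the verdict can first change at a non-elementary memory bound, and deciding whether it holds for every bound is TOWER-complete. For two partially observing opponents, this is undecidable.

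We have not settled decidability for a single forgetful opponent with an arbitrary observation relation. Theorem 3 makes that problem TOWER-hard, but the proof of Lemma 5 relies on the opponent's memory running through a single loop. The case that mixes blind and perfectly informed forgetful opponents is also open.

## References

[Alur et al., 2002] R. Alur, T. A. Henzinger, and O. Kupferman. Alternating-time temporal logic. *Journal of the ACM*, 49(5):672–713, 2002.

[Asta and Avni, 2026] E. Asta and G. Avni. Playing against a partially-known opponent. arXiv:2611.36347, 2026.

[Bertrand et al., 2019] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole. Controlling a population. *Logical Methods in Computer Science*, 15(3), 2019.

[de Alfaro et al., 2007] L. de Alfaro, T. A. Henzinger, and O. Kupferman. Concurrent reachability games. *Theoretical Computer Science*, 386(3), 2007.

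[Diego, 1966] A. Diego. *Sur les algèbres de Hilbert*. Gauthier-Villars, 1966.

[Dima and Tiplea, 2011] C. Dima and F. L. Tiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.

[Dimitrova et al., 2019] R. Dimitrova, B. Finkbeiner, and H. Torfah. Synthesizing approximate implementations for unrealizable specifications. In *CAV*, 2019.

[Emerson and Jutla, 1991] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.

[Fine, 1985] K. Fine. Logics containing K4, Part II. *Journal of Symbolic Logic*, 50(3), 1985.

[Gabbay et al., 2003] D. Gabbay, A. Kurucz, F. Wolter, and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

[Gilboa and Samet, 1989] I. Gilboa and D. Samet. Bounded versus unbounded rationality: the tyranny of the weak. *Games and Economic Behavior*, 1(3), 1989.

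[Jurdziński, 2000] M. Jurdziński. Small progress measures for solving parity games. In *STACS*, 2000.

[Kupferman et al., 2011] O. Kupferman, Y. Lustig, M. Y. Vardi, and M. Yannakakis. Temporal synthesis for bounded systems and environments. In *STACS*, 2011.

[Piterman, 2006] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. In *LICS*, 2006.

[Raju et al., 2020] D. Raju, R. Ehlers, and U. Topcu. Playing against opponents with limited memory. arXiv:2002.07274, 2020.

[Raju et al., 2021] D. Raju, R. Ehlers, and U. Topcu. Adapting to the behavior of environments with bounded memory. arXiv:2109.08316, 2021.

[Schmitz, 2016] S. Schmitz. Complexity hierarchies beyond elementary. *ACM Transactions on Computation Theory*, 8(1), 2016.

[Schobbens, 2004] P.-Y. Schobbens. Alternating-time logic with imperfect recall. *Electronic Notes in Theoretical Computer Science*, 85(2):82–93, 2004.

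[Stockmeyer, 1974] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[Vester, 2013] S. Vester. Alternating-time temporal logic with finite-memory strategies. arXiv:1307.4476, 2013.

[Zhang et al., 2018] Y. Zhang, F. Song, and T. Chen. Making agents' abilities explicit. arXiv:1811.10901, 2018.

## A Proof of Theorem 1

The following problem is undecidable [Vester, 2013, Section 6.3]. The input is a three-agent CGS $\mathcal G$ with a nonempty set $I$ of start states. The question is whether, for some $k$, agents 1 and 2 have $k$-state strategies that ensure $\mathbf G\,ok$ from all states of $I$, whatever agent 3 does. Call such a pair *winning*. (In Vester's semantics, $I$ consists of the states that agent 1 or agent 2 cannot distinguish from a given state.)

Add a state $r$ that satisfies $ok$ and that every agent distinguishes from all other states. At $r$, agents 1 and 2 have one action each, and agent 3 chooses the next state from $I$. At every old state, agent 3 has a new action *reset*, which leads to $r$. Make $\sim_3$ the identity and assign the types in the theorem. Call the resulting ACGS $\mathcal M$. We claim that
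$$\mathcal M,r\models_k\langle\!\langle\{3\}\rangle\!\rangle\mathbf F\neg ok\iff\mathcal G\text{ has no winning pair of }k\text{-state strategies.}$$

If a winning pair exists, extend both machines so that reading $r$ restores their initial memory. Against this pair, every play from $r$ satisfies $\mathbf G\,ok$.

Suppose that no winning pair exists. Agent 3 treats the finitely many pairs of $k$-state machines for $\mathcal M$ in turn, starting each attempt at $r$. From the history, it computes the memories that the current candidate pair would have after reading this occurrence of $r$. With these initial memories, the candidate restricts to a pair of $k$-state strategies in $\mathcal G$, which is not winning. So some start state and some finite sequence of actions of agent 3 lead to $\neg ok$ against it.

Agent 3 follows this sequence as long as the states are the predicted ones. At the first deviation it resets and passes to the next candidate. The pair actually in use causes no deviation, so $\neg ok$ is reached at the latest when that pair is the candidate. This proves the claim, and hence undecidability.

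A computable cutoff would decide the problem by Lemma 1, so none exists. ∎
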